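# Stochastic target games with several loss constraints and with targets on the terminal law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stochastic game in which one strategy must satisfy finitely many expected-loss constraints, whatever the opponent does. In an abstract framework, under pasting, integrability and regularity conditions, we prove a geometric dynamic programming principle. Its sufficiency half only requires reaching the interior of the reachability set and loses nothing in the thresholds. For a Lipschitz SDE with compact control sets and continuous losses of polynomial growth, the principle becomes an identity. The closed reachability set is then a superlevel set of the unique viscosity solution, within a growth class, of an Isaacs equation. For the same SDE, we deduce a dynamic programming principle for approaching an arbitrary set of terminal laws.

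## 1. Introduction

A player steers a state process $Z^{\mathfrak u,\nu}_{t,z}$ from $(t,z)$ by means of a strategy $\mathfrak u$, while an opponent picks a control $\nu$. Given loss functions $\ell_1,\dots,\ell_m$ and thresholds $p_1,\dots,p_m$, the player wants a single strategy for which
$$
\operatorname*{ess\,inf}_\nu\ \mathbb E\big[\ell_i(Z^{\mathfrak u,\nu}_{t,z}(T))\,\big|\,\mathcal F_t\big]\ge p_i\quad\text{a.s.},\qquad i=1,\dots,m. \tag{1.1}
$$
Let $\Lambda(t)$ be the set of pairs $(z,p)$ for which this is possible. For $m=1$, this is the game of Bouchard, Moreau and Nutz [5], and $\Lambda(t)$ is, up to its boundary, the hypograph of the value of a zero-sum game. For $m\ge2$, the worst control differs from one constraint to the next, and Lagrange multipliers do not reduce the problem to the scalar case (Example 3.4).

The main theorem of [5] is a relaxed geometric dynamic programming principle (GDP) for $m=1$, in which the threshold evolves as a martingale $M^\nu$. If $(z,p)\in\Lambda(t)$, the pair $(Z,M^\nu)$ can be kept in the closure of $\Lambda$. Conversely, suppose that this pair reaches $\Lambda$ with a margin that is uniform in $\omega$ and $\nu$, and that the stopped martingales have uniformly integrable positive parts. Then $(z,p-\varepsilon)\in\Lambda(t)$ for all $\varepsilon>0$.

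Theorem 2.1 extends this result to any $m$ and strengthens the converse: reaching the interior of $\Lambda$ suffices, no uniform integrability of the martingales is needed, and the conclusion is $(z,p)\in\Lambda(t)$. We use vector forms of the assumptions of [5], except that we also require pasting at random times. The new device is a switching time adapted to the margin that is actually observed.

We then treat a Lipschitz SDE in which both players control drift and volatility through compact sets, with continuous losses of polynomial growth. We assume neither an Isaacs condition nor nondegeneracy, convexity of the control sets or regularity of the strategies. The GDP becomes an identity for a continuous level-set function (Theorem 3.2). That function is the unique viscosity solution, within a growth class, of an Isaacs equation with unbounded controls (Theorem 3.5).

Finally, for the same SDE, we replace (1.1) by the requirement that the terminal law be close to an arbitrary set in the Wasserstein space. Such a set can be approached if and only if its closure contains a compact convex set that can be approached. This yields a GDP with countably many martingales (Theorem 4.1).

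The GDP originates in [19], and the martingale threshold in [4]; see also [6]. Without an opponent, several constraints are studied in [8, 9, 16], and targets on the law in [3]. A level-set equation with a comparison theorem is obtained in [9]. Games with an almost-sure target are treated in [1, 7], for an epigraph target and a player who controls one scalar component. Our results on laws concern approximate attainment and do not contain those exact results.

The closest game with several payoffs is the dual game of the theory of incomplete information [14]. Up to the sign and the class of strategies, our level-set function is the Fenchel conjugate studied by Cardaliaguet and Rainer [11]. They prove a one-sided dynamic programming inequality with $p$ frozen and, under the Isaacs condition, characterize the value in a dual sense. Here $p$ moves and the principle is two-sided. We are not aware of an earlier GDP for target games with several loss constraints or with a general target on the law. The word "approachable" is borrowed from [2, 20].

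Section 2 proves the abstract GDP. Section 3 is devoted to the SDE and its PDE, and Section 4 to targets on the law.

## 2. Geometric dynamic programming principle

### 2.1. Problem statement

Let $(\Omega,\mathcal F,\mathbb P)$ carry a filtration $\mathbb F=(\mathcal F_t)_{t\le T}$ satisfying the usual conditions, and let $\mathcal T_t$ be the set of $[t,T]$-valued stopping times. Relations between random variables or events hold almost surely. Inequalities and essential infima in $\mathbb R^m$ are componentwise. For $c\in\mathbb R$, we write $p+c=(p_1+c,\dots,p_m+c)$.

The data are:

- nonempty sets $\mathcal U,\mathcal V$ of progressively measurable processes with values in Polish spaces;
- a nonempty set $\mathfrak U$ of maps $\mathcal V\to\mathcal U$, called strategies;
- adapted càdlàg processes $Z^{\mathfrak u,\nu}_{t,z}$ on $[t,T]$, starting at $z$, with values in a separable metric space $(\mathcal Z,d_{\mathcal Z})$;
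- a Borel function $\ell:\mathcal Z\to\mathbb R^m$ such that every $\ell(Z^{\mathfrak u,\nu}_{t,z}(T))$ is integrable.

The control $\nu\oplus_\tau\bar\nu$ equals $\nu$ on $[0,\tau]$ and $\bar\nu$ afterwards, and $(\mathfrak u\oplus_s\bar{\mathfrak u})[\nu]:=\mathfrak u[\nu]\oplus_s\bar{\mathfrak u}[\nu]$. Set
$$
I(t,z,\mathfrak u,\nu):=\mathbb E[\ell(Z^{\mathfrak u,\nu}_{t,z}(T))|\mathcal F_t],\qquad J(t,z,\mathfrak u):=\operatorname*{ess\,inf}_{\nu\in\mathcal V}I(t,z,\mathfrak u,\nu),
$$
$$
S^{\mathfrak u,\nu}_{t,z}(s):=\operatorname*{ess\,inf}_{\bar\nu\in\mathcal V}\mathbb E[\ell(Z^{\mathfrak u,\nu\oplus_s\bar\nu}_{t,z}(T))|\mathcal F_s],
$$
$$
\Lambda(t):=\{(z,p)\in\mathcal Z\times\mathbb R^m:\ J(t,z,\mathfrak u)\ge p\text{ for some }\mathfrak u\in\mathfrak U\}.
$$

We write $\{\nu_1=_{(t,\tau]}\nu_2\}$ for the event that two controls agree at all times in $(t,\tau]$. It belongs to $\mathcal F_\tau$ by the début theorem. A family $\{X^\nu\}_{\nu\in\mathcal V}$ of right-continuous adapted processes is *nonanticipating* if, for all $s,\nu_1,\nu_2$,
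$$
X^{\nu_1}(s)=X^{\nu_2}(s)\quad\text{on }\{\nu_1=_{(0,s]}\nu_2\}.
$$
By right-continuity, the two paths then agree up to time $s$ on this event. A family of events $A^\nu\in\mathcal F_s$ is *nonanticipating at $s$* if $1_{A^{\nu_1}}=1_{A^{\nu_2}}$ on $\{\nu_1=_{(0,s]}\nu_2\}$.

Let $\mathcal M_{t,p}$ be the set of càdlàg $\mathbb R^m$-valued martingales on $[t,T]$ starting at $p$, and $\mathfrak M_{t,p}$ the set of all nonanticipating families in $\mathcal M_{t,p}$. Let $\mathfrak T_t$ be the set of all families $\{\tau^\nu\}\subset\mathcal T_t$ for which $\{1_{\{\tau^\nu\le\cdot\}}\}$ is nonanticipating.

### 2.2. The geometric dynamic programming principle

The conditions below are required for all initial data and all $s\in[t,T]$.

**Assumption (C).**

- **(C1)** If $\nu_0,\nu_1,\nu_2\in\mathcal V$, $\tau\in\mathcal T_0$ and $A\in\mathcal F_\tau$, then $\nu_0\oplus_\tau(\nu_11_A+\nu_21_{A^c})\in\mathcal V$.
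- **(C2)** Let $(\mathfrak u_j)_{j\ge0}\subset\mathfrak U$ and $(s_j)_{j\ge1}\subset[0,T]$. Let $\{A_j^\nu\}_\nu\subset\mathcal F_{s_j}$ be nonanticipating at $s_j$, and let $(A_j^\nu)_{j\ge1}$ partition $\Omega$ for each $\nu$. Then $\nu\mapsto\sum_{j\ge1}1_{A^\nu_j}(\mathfrak u_0\oplus_{s_j}\mathfrak u_j)[\nu]$ belongs to $\mathfrak U$.
- **(C3)** If $\mathfrak u\in\mathfrak U$ and $\nu\in\mathcal V$, then $\mathfrak u[\nu\oplus_s\cdot]\in\mathfrak U$.

**Assumption (Z).**

- **(Z1)** $Z^{\mathfrak u_1,\nu}_{t,z}(s)=Z^{\mathfrak u_2,\nu}_{t,z}(s)$ on $\{\mathfrak u_1[\nu]=_{(t,s]}\mathfrak u_2[\nu]\}$.
- **(Z2)** The family $\{Z^{\mathfrak u,\nu}_{t,z}\}_\nu$ is nonanticipating.
- **(Z3)** The following quantity is a finite deterministic number:
$$K(t,z,p):=\operatorname*{ess\,sup}_{\mathfrak u\in\mathfrak U}\ \min_i\big(J_i(t,z,\mathfrak u)-p_i\big).$$

**Assumption (I).** Fix $(t,z,\mathfrak u)$.

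- **(I1)** For each $\nu$, there is an adapted right-continuous process $N$ of class (D) with $S^{\mathfrak u,\nu}_{t,z}(s)\ge N(s)$ for all $s$.
- **(I2)** There is a nonanticipating family $L^\nu\ge0$ such that $\{L^\nu(\tau):\nu\in\mathcal V,\tau\in\mathcal T_t\}$ is uniformly integrable and, for all $\bar{\mathfrak u},\nu,s$,
$$\mathbb E[\ell(Z^{\mathfrak u\oplus_s\bar{\mathfrak u},\nu}_{t,z}(T))|\mathcal F_s]\ge-L^\nu(s).$$

**Assumption (R).**

- **(R1)** For each $\varepsilon>0$, there are a countable Borel partition $(B_j)$ of $\mathcal Z$ and points $z_j$ such that, for all $\mathfrak u,\nu$, on $\{Z^{\mathfrak u,\nu}_{t,z}(s)\in B_j\}$:
  - (a) $\mathbb E[\ell(Z^{\mathfrak u,\nu}_{t,z}(T))|\mathcal F_s]\ge I(s,z_j,\mathfrak u,\nu)-\varepsilon$;
  - (b) $S^{\mathfrak u,\nu}_{t,z}(s)\le J(s,z_j,\mathfrak u[\nu\oplus_s\cdot])+\varepsilon$;
  - (c) $|K(s,Z^{\mathfrak u,\nu}_{t,z}(s),p)-K(s,z_j,p)|\le\varepsilon$ for all $p$.
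- **(R2)** For all $\mathfrak u$ and $\varepsilon>0$,
$$
\lim_{\delta\to0}\ \sup_{\nu\in\mathcal V,\tau\in\mathcal T_t}\mathbb P\Big\{\sup_{0\le h\le\delta}d_{\mathcal Z}\big(Z^{\mathfrak u,\nu}_{t,z}((\tau+h)\wedge T),Z^{\mathfrak u,\nu}_{t,z}(\tau)\big)\ge\varepsilon\Big\}=0.
$$

Give $[0,T]\times\mathcal Z\times\mathbb R^m$ the distance $|t-t'|\vee d_{\mathcal Z}(z,z')\vee|p-p'|_\infty$, and let $\Lambda:=\{(t,z,p):(z,p)\in\Lambda(t)\}$. We denote by $\mathring\Lambda(t)$ the section at $t$ of the interior of $\Lambda$. As in [5], $(z,p)\in\bar\Lambda(t)$ means that $(t,z,p)$ is a limit of points $(t_n,z_n,p_n)\in\Lambda$ with $t_n\ge t$.

**Theorem 2.1.** *Let (C), (Z), (I) and (R) hold, and fix $(t,z,p)$.*

**(GDP1)** *Let $(z,p)\in\Lambda(t)$, and let $\mathfrak u$ be any strategy with $J(t,z,\mathfrak u)\ge p$. There is a family $\{M^\nu\}\subset\mathcal M_{t,p}$ such that, for each $\nu$, almost surely,*
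$$
(Z^{\mathfrak u,\nu}_{t,z}(s),M^\nu(s))\in\bar\Lambda(s)\quad\text{for all }s\in[t,T].
$$
*If all càdlàg $\mathbb F$-martingales are continuous, the family can be taken in $\mathfrak M_{t,p}$.*

**(GDP2)** *Let $\mathfrak u\in\mathfrak U$, $\{M^\nu\}\in\mathfrak M_{t,p}$ and $\{\tau^\nu\}\in\mathfrak T_t$ satisfy*
$$
(Z^{\mathfrak u,\nu}_{t,z}(\tau^\nu),M^\nu(\tau^\nu))\in\mathring\Lambda(\tau^\nu)\quad\text{for all }\nu.
$$
*Then $(z,p)\in\Lambda(t)$. More precisely, there is $\tilde{\mathfrak u}\in\mathfrak U$ such that, for all $\nu$, we have $\tilde{\mathfrak u}[\nu]=\mathfrak u[\nu]$ on $[0,\tau^\nu]$ and*
$$
\mathbb E[\ell(Z^{\tilde{\mathfrak u},\nu}_{t,z}(T))|\mathcal F_{\tau^\nu}]\ge M^\nu(\tau^\nu). \tag{2.1}
$$

**Remark 2.2.** For $m=1$, conditions (Z), (I) and (R) are those of [5]. The uniform integrability in (I2) appears there as a hypothesis of (GDP2), and we use it only for the strategy in (GDP2). Conditions (C1) and (C2) are stronger than their counterparts in [5], since they allow random pasting times. Apart from the measurability conventions of Section 2.1, this is the only added requirement, and it holds for the SDE of [5, Section 3].

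**Lemma 2.3.** *Let (C2), (Z1) and (Z3) hold.*

1. *$K(t,z,\cdot)$ is nonincreasing and $K(t,z,p+c)=K(t,z,p)-c$. In particular, it is $1$-Lipschitz for $|\cdot|_\infty$.*
2. *For each $\mathfrak u$, almost surely, $K(t,z,p)\ge\min_i(J_i(t,z,\mathfrak u)-p_i)$ for all $p$.*
3. *$\{K>0\}\subset\Lambda\subset\{K\ge0\}$.*

*Proof.* Item 1 and the second inclusion in item 3 follow from the definition. Item 2 holds for rational $p$ and extends by continuity.

For the first inclusion we paste as in [5, Lemma 2.4]. Let $K(t,z,p)>0$, and take a sequence $(\mathfrak u_j)$ realizing the essential supremum. Let $A_j\in\mathcal F_t$ be the event that $j$ is the first index with $J(t,z,\mathfrak u_j)\ge p$. These events partition $\Omega$. By (C2) and (Z1), $\mathfrak u:=\sum_j1_{A_j}(\mathfrak u_1\oplus_t\mathfrak u_j)$ is a strategy with $J(t,z,\mathfrak u)\ge p$. ∎

### 2.3. Proof of (GDP1)

Write $Z^\nu=Z^{\mathfrak u,\nu}_{t,z}$ and $S^\nu=S^{\mathfrak u,\nu}_{t,z}$. The construction of the martingales follows [5, Section 2.3], one coordinate at a time.

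*Step 1. Each coordinate of $S^\nu$ is a submartingale, and $S^\nu(t)\ge p$.*

The inequality at $t$ follows from $J(t,z,\mathfrak u)\ge p$. By (I1) and the choice $\bar\nu=\nu$,
$$
N(s)\le S^\nu_i(s)\le\mathbb E[\ell_i(Z^\nu(T))|\mathcal F_s]. \tag{2.2}
$$
Let $s\le r$. By (C1) and (Z2), the family defining $S_i^\nu(r)$ is directed downward. So $S_i^\nu(r)$ is a decreasing limit along some sequence $(\bar\nu_n)$. Since $\nu\oplus_r\bar\nu_n=\nu\oplus_s(\nu\oplus_r\bar\nu_n)$, monotone convergence gives
$$
\mathbb E[S^\nu_i(r)|\mathcal F_s]=\lim_n\mathbb E[\ell_i(Z^{\nu\oplus_r\bar\nu_n}(T))|\mathcal F_s]\ge S_i^\nu(s).
$$

*Step 2. For each $s\in[t,T]$, we have $K(s,Z^\nu(s),S^\nu(s))\ge0$.*

Take $(B_j,z_j)$ from (R1). On $\{Z^\nu(s)\in B_j\}$, we use (R1)(c), then Lemma 2.3(2) with (C3), and then (R1)(b):
$$
K(s,Z^\nu(s),S^\nu(s))\ge\min_i\big(J_i(s,z_j,\mathfrak u[\nu\oplus_s\cdot])-S_i^\nu(s)\big)-\varepsilon\ge-2\varepsilon .
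$$
Now let $\varepsilon\to0$.

*Step 3. Construction of $M^\nu$.*

Let $S^\nu_+$ be the process of right limits of $S^\nu$ along the rationals, with $S^\nu_+(T):=S^\nu(T)$. Its coordinates are càdlàg submartingales, and $S^\nu_+(t)\ge S^\nu(t)$; see [13, Chapter VI]. They are of class (D) by (2.2). The Doob–Meyer theorem gives
$$S^\nu_+=S_+^\nu(t)+\tilde M^\nu+A^\nu,$$
where $\tilde M^\nu\in\mathcal M_{t,0}$ and $A^\nu$ is nondecreasing and null at $t$. Thus $M^\nu:=p+\tilde M^\nu\le S^\nu_+$.

By Step 2 and Lemma 2.3, outside one nullset, $(Z^\nu(r),S^\nu(r)-c)\in\Lambda(r)$ for all $c>0$ and all $r\in[t,T]$ that are rational or equal to $T$. Taking right limits, $(Z^\nu(s),S^\nu_+(s))\in\bar\Lambda(s)$ for all $s$. The set $\bar\Lambda(s)$ is stable under lowering $p$, so the same holds with $M^\nu$ in place of $S^\nu_+$.

*Step 4. If martingales are continuous, then $\{M^\nu\}$ is nonanticipating.*

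This property is pointed out in [5, Remark 2.2]. Fix $\nu_1,\nu_2$ and set
$$\vartheta:=\big(t\vee\inf\{r>0:\nu_1(r)\ne\nu_2(r)\}\big)\wedge T.$$
By (Z2), $S^{\nu_1}(r)=S^{\nu_2}(r)$ on $\{t\le r<\vartheta\}$. Hence $S^{\nu_1}_+=S^{\nu_2}_+$ on $[t,\vartheta)$, and there $\tilde M^{\nu_1}-\tilde M^{\nu_2}=A^{\nu_2}-A^{\nu_1}$. Stopped at $\vartheta$, the left-hand side is a continuous martingale of finite variation that starts at zero, so it vanishes. Finally, $\{\nu_1=_{(0,s]}\nu_2\}\subset\{s\le\vartheta\}$. ∎

**Remark 2.4.** Given $(t,z,\mathfrak u)$, the coordinate $M^\nu_i$ depends only on $\ell_i$ and $p_i$. This will allow us to handle countably many constraints in Section 4.

### 2.4. Proof of (GDP2)

We keep the notation $Z^\nu$. Once $\nu$ is fixed, we write $\tau=\tau^\nu$ and $\tau_n:=2^{-n}T\lceil2^n\tau/T\rceil$.

*Step 1. Choice of the switching time.*

Let $\kappa=\kappa^\nu$ be the least integer $k\ge1+|M^\nu(\tau)|_\infty$ such that the distance from $(\tau,Z^\nu(\tau),M^\nu(\tau))$ to the complement of $\Lambda$ exceeds $1/k$. It is $\mathcal F_\tau$-measurable, and finite by hypothesis. For $k,n\ge1$, define
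$$
\beta^\nu_{k,n}:=\operatorname*{ess\,sup}_{\nu'=\nu\oplus_\tau\bar\nu,\ \bar\nu\in\mathcal V}\mathbb E\Big[(1+L^{\nu'}(\tau_n))\,1_{\{d_{\mathcal Z}(Z^{\nu'}(\tau_n),Z^{\nu'}(\tau))>1/k\}}\Big|\mathcal F_\tau\Big].
$$
The supremum over continuations is there to make this quantity nonanticipating.

By (C1) and the nonanticipativity of $Z$ and $L$, the family above is directed upward. Hence $\mathbb E[\beta^\nu_{k,n}]$ is the supremum of the corresponding expectations. It tends to zero as $n\to\infty$, by (R2) and the uniform integrability in (I2). Fatou's lemma gives $\liminf_n\beta^\nu_{k,n}=0$ for every $k$.

We may therefore let $n^\nu$ be the least $n$ such that $2^{-n}T\le1/\kappa$ and $\beta^\nu_{\kappa,n}\le1/(2\kappa^2)$. Set
$$
\theta=\theta^\nu:=\tau_{n^\nu},\qquad E:=\{d_{\mathcal Z}(Z^\nu(\theta),Z^\nu(\tau))>1/\kappa\}.
$$
Then $\theta\ge\tau$ is an $\mathcal F_\tau$-measurable stopping time with values in the dyadic grid. The choice $\bar\nu=\nu$ shows that
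$$
\mathbb E[(1+L^\nu(\theta))1_E|\mathcal F_\tau]\le\frac1{2\kappa^2}. \tag{2.3}
$$
On $E^c$, the point $(\theta,Z^\nu(\theta),M^\nu(\tau)+1/\kappa)$ lies in $\Lambda$ by the definition of $\kappa$. Thus
$$
K(\theta,Z^\nu(\theta),M^\nu(\tau))\ge1/\kappa\quad\text{on }E^c. \tag{2.4}
$$

*Step 2. On $\{\nu_1=_{(0,s]}\nu_2\}\cap\{\tau^{\nu_1}\le s\}$, the variables $\tau^\nu$, $M^\nu(\tau^\nu)$, $\kappa^\nu$ and $\theta^\nu$ take the same values for $\nu=\nu_1$ and $\nu=\nu_2$.*

For the first three variables, this follows from the nonanticipativity of $\tau$, $M$ and $Z$. In particular, the event in question is contained in
$$
B:=\{\tau^{\nu_1}=\tau^{\nu_2}\}\cap\{\nu_1=_{(0,\tau^{\nu_1}]}\nu_2\}\in\mathcal F_{\tau^{\nu_1}}\cap\mathcal F_{\tau^{\nu_2}}.
$$
On $B$, the controls $\nu_1\oplus_{\tau^{\nu_1}}\bar\nu$ and $\nu_2\oplus_{\tau^{\nu_2}}\bar\nu$ agree on $(0,T]$ for every $\bar\nu$. The integrands defining $\beta^{\nu_1}_{k,n}$ and $\beta^{\nu_2}_{k,n}$ therefore agree on $B$. Conditioning on $\mathcal F_{\tau^{\nu_1}}$ and on $\mathcal F_{\tau^{\nu_2}}$ gives the same result on $\{\tau^{\nu_1}=\tau^{\nu_2}\}$. Hence $\beta^{\nu_1}_{k,n}=\beta^{\nu_2}_{k,n}$ on $B$, which proves the claim for $\theta$.

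*Step 3. Construction of $\tilde{\mathfrak u}$.*

We use a covering argument, as in [5, 6, 15], but with a mesh that depends on $\kappa$. Let $\varepsilon_k:=1/(8k)$. For each grid time $s\ge t$ and each $k$, let $(B_j^{s,k},z_j^{s,k})_j$ be given by (R1) with $\varepsilon=\varepsilon_k$.

Consider the countably many indices $\alpha=(s,k,j,y)$ with $y\in\varepsilon_k\mathbb Z^m$, and write $z_\alpha=z_j^{s,k}$. Lemma 2.3 provides $\mathfrak u_\alpha\in\mathfrak U$ with
$$
J(s,z_\alpha,\mathfrak u_\alpha)\ge y+K(s,z_\alpha,y)-\varepsilon_k. \tag{2.5}
$$
The events
$$
A^\nu_\alpha:=\{\theta=s,\ \kappa=k,\ Z^\nu(s)\in B_j^{s,k}\}\cap\{y_i-\varepsilon_k<M_i^\nu(\tau)\le y_i\text{ for all }i\}\in\mathcal F_s
$$
partition $\Omega$, and they are nonanticipating at $s$ by Step 2. By (C2),
$$
\tilde{\mathfrak u}[\nu]:=\sum_{\alpha=(s,k,j,y)}1_{A_\alpha^\nu}\,(\mathfrak u\oplus_s\mathfrak u_\alpha)[\nu]
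$$
defines a strategy. It agrees with $\mathfrak u$ up to $\theta^\nu\ge\tau^\nu$.

*Step 4. Inequality (2.1) holds.*

Let $\xi:=\ell(Z^{\tilde{\mathfrak u},\nu}_{t,z}(T))$. By (Z1), $\xi=\ell(Z^{\mathfrak u\oplus_s\mathfrak u_\alpha,\nu}_{t,z}(T))$ on $A^\nu_\alpha$. On $A_\alpha^\nu\cap E^c$,
$$
\begin{aligned}
\mathbb E[\xi|\mathcal F_s]&\ge I(s,z_\alpha,\mathfrak u_\alpha,\nu)-\varepsilon_k &&\text{by (R1)(a) and (Z1)}\\
&\ge y+K(s,z_\alpha,y)-2\varepsilon_k&&\text{by (2.5)}\\
&\ge M^\nu(\tau)+K(s,Z^\nu(s),M^\nu(\tau))-4\varepsilon_k&&\text{by (R1)(c) and Lemma 2.3(1)}\\
&\ge M^\nu(\tau)+\tfrac1{2k}&&\text{by (2.4).}
\end{aligned}
$$
On $A^\nu_\alpha\cap E$, we have $\mathbb E[\xi|\mathcal F_s]\ge-L^\nu(s)$ by (I2). Since $M_i^\nu(\tau)+1/(2\kappa)\le\kappa$, the two bounds combine to
$$
\mathbb E[\xi|\mathcal F_\theta]\ge M^\nu(\tau)+\frac1{2\kappa}-\kappa(1+L^\nu(\theta))1_E.
$$
Conditioning on $\mathcal F_\tau$ and using (2.3) gives (2.1). Optional sampling then yields $J(t,z,\tilde{\mathfrak u})\ge p$. ∎

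## 3. The PDE in the case of a controlled SDE

### 3.1. Setup

From now on, $\Omega$ is the $d$-dimensional Wiener space, with coordinate process $W$ and augmented filtration $\mathbb F$. The sets $\mathcal U$ and $\mathcal V$ consist of all progressively measurable processes with values in compact metric spaces $U$ and $V$. The set $\mathfrak U$ consists of all maps such that
$$
\{\nu_1=_{(0,s]}\nu_2\}\subset\{\mathfrak u[\nu_1]=_{(0,s]}\mathfrak u[\nu_2]\}\quad\text{a.s., for all }\nu_1,\nu_2,s.
$$
The state $Z^{\mathfrak u,\nu}_{t,z}$ takes values in $\mathbb R^d$ and solves
$$
dZ(s)=\mu(Z(s),\mathfrak u[\nu]_s,\nu_s)\,ds+\sigma(Z(s),\mathfrak u[\nu]_s,\nu_s)\,dW_s,\qquad Z(t)=z. \tag{3.1}
$$
The coefficients are continuous, and Lipschitz in $z$ uniformly in the controls. The loss $\ell:\mathbb R^d\to\mathbb R^m$ is continuous, with $|\ell(z)|\le C(1+|z|^q)$ for some $q\ge1$.

We use the standard estimates, valid for $r\ge1$ and $\tau\in\mathcal T_t$,
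$$
\begin{aligned}
&\mathbb E\Big[\sup_{[s,T]}|Z|^r\Big|\mathcal F_s\Big]\le C_r(1+|Z(s)|^r),\\
&\mathbb E\Big[\sup_{0\le h\le\delta}|Z((\tau+h)\wedge T)-Z(\tau)|^2\Big|\mathcal F_t\Big]\le C\delta(1+|z|^2).
\end{aligned}\tag{3.2}
$$
Let $Z'$ be another solution started no later than $s$. On any $\mathcal F_s$-event where the two pairs of controls agree on $(s,T]$,
$$
\mathbb E[|Z(T)-Z'(T)|\,|\mathcal F_s]\le C|Z(s)-Z'(s)|. \tag{3.3}
$$

The loss is uniformly continuous on balls and has growth of order $q$. So for each $\eta>0$ there is $C_\eta$ with
$$|\ell(z)-\ell(z')|\le\eta(1+|z|^{q+1}+|z'|^{q+1})+C_\eta|z-z'|.$$
Consequently, on the same events,
$$
\mathbb E[|\ell(Z(T))-\ell(Z'(T))|\,|\mathcal F_s]\le\Delta(Z(s),Z'(s)), \tag{3.4}
$$
where, for suitable constants $c_n$,
$$\Delta(z,z'):=\inf_{n\ge1}\big\{\tfrac1n(1+|z|^{q+1}+|z'|^{q+1})+c_n|z-z'|\big\}.$$
Note that $\Delta(z,z')\to0$ as $|z-z'|\to0$, locally uniformly. By (3.2), for $z$ in a given bounded set there is a function $\varpi$ with $\varpi(0+)=0$ such that
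$$
\mathbb E[\Delta(\xi,\xi')|\mathcal F_t]\le\varpi(s-t) \tag{3.5}
$$
whenever each of $\xi,\xi'$ is either $z$ or of the form $Z^{\mathfrak u,\nu}_{t,z}(s)$.

**Proposition 3.1.** *Assumptions (C), (Z), (I) and (R) hold in this setup. Moreover,*
$$
|K(t,z,p)-K(t,z',p)|\le\Delta(z,z'),\qquad|K(t,z,p)+\max_ip_i|\le C(1+|z|^q). \tag{3.6}
$$

*Proof.* Conditions (C1) and (C3) are immediate. The control in (C2) equals $\mathfrak u_j[\nu]$ on the predictable set $(s_j,T]\times A_j^\nu$, and $\mathfrak u_0[\nu]$ off the union of these disjoint sets. So it is progressively measurable. Its restriction to $(0,s]$ involves only the indices with $s_j<s$, which gives nonanticipativity.

Conditions (Z1) and (Z2) follow from pathwise uniqueness up to the first time the controls differ. By (3.2), (R2) holds, and so does (I) with $L^\nu=-N=C(1+|Z^{\mathfrak u,\nu}_{t,z}|^q)$.

For (Z3), we use the argument of Buckdahn and Li [10, Proposition 3.3]. Let $\Theta(\omega)=\omega+h$, where $h$ is a Cameron–Martin path that is constant after $t$. The maps
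$$\nu\mapsto\nu\circ\Theta,\qquad \mathfrak u\mapsto\mathfrak u^\Theta,\quad\text{where }\mathfrak u^\Theta[\nu]:=\mathfrak u[\nu\circ\Theta^{-1}]\circ\Theta,$$
are bijections of $\mathcal V$ and $\mathfrak U$. The increments of $W$ after $t$ are unchanged, and the law of $\Theta$ has a positive $\mathcal F_t$-measurable density. Therefore
$$I(t,z,\mathfrak u,\nu)\circ\Theta=I(t,z,\mathfrak u^\Theta,\nu\circ\Theta).$$
Composition with $\Theta$ commutes with essential infima and suprema. Hence the bounded $\mathcal F_t$-measurable variable $k$ in (Z3) satisfies $k\circ\Theta=k$. By the Cameron–Martin formula, $k-\mathbb Ek$ is orthogonal to every exponential $\mathcal E(\int\dot h\,dW)_t$. These are total in $L^2(\mathcal F_t)$, so $k$ is constant.

The bounds (3.6) follow from (3.4) and (3.2). Finally, partition $\mathbb R^d$ into countably many Borel sets $B_j$, with points $z_j\in B_j$, such that $\Delta(\cdot,z_j)\le\varepsilon$ on $B_j$. Then (R1)(a) and (b) follow from (3.4), and (c) follows from (3.6). ∎

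### 3.2. The exact dynamic programming principle

For a random variable $\xi$, let $\mathbb P\text{-}\inf\xi$ be its largest deterministic almost-sure lower bound.

**Theorem 3.2.** *In the setup of Section 3.1, $K$ is continuous and is concave in $p$. Moreover,*
$$\mathring\Lambda=\{K>0\},\qquad\bar\Lambda=\{K\ge0\}.$$
*Fix $(t,z,p)$, and assign to each pair $(\mathfrak u,M)\in\mathfrak U\times\mathfrak M_{t,p}$ any family $\{\tau^\nu\}\in\mathfrak T_t$. Then*
$$
K(t,z,p)=\sup_{(\mathfrak u,M)}\ \inf_{\nu\in\mathcal V}\ \mathbb P\text{-}\inf K\big(\tau^\nu,Z^{\mathfrak u,\nu}_{t,z}(\tau^\nu),M^\nu(\tau^\nu)\big). \tag{3.7}
$$

In geometric terms, $(z,p)\in\bar\Lambda(t)$ if and only if, for every $\varepsilon>0$, some pair $(\mathfrak u,M)$ satisfies
$$(Z^{\mathfrak u,\nu}_{t,z}(\tau^\nu),M^\nu(\tau^\nu)-\varepsilon)\in\bar\Lambda(\tau^\nu)\quad\text{for all }\nu.$$
The same set now appears in both directions. In contrast to [5, Corollary 2.3], the stopped state need not be bounded. We do not claim that an optimal strategy exists where $K=0$.

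The proof uses the Brownian motion to randomize.

**Lemma 3.3.** *Let $t<s$, and let $(\lambda_k)_{k\le N}$ be a probability vector. There are $\mathcal F_s$-measurable partitions $(A_k^n)_{k\le N}$, $n\ge1$, such that for every $\xi\in L^1(\mathcal F_s)$,*
$$\mathbb E[\xi1_{A^n_k}|\mathcal F_t]\to\lambda_k\mathbb E[\xi|\mathcal F_t]\quad\text{in }L^1.$$

*Proof.* Take $s_n\uparrow s$ with $t<s_n<s$, and partitions determined by $W_s-W_{s_n}$ with $\mathbb P(A_k^n)=\lambda_k$. The two sides are equal when $\xi$ is replaced by $\mathbb E[\xi|\mathcal F_{s_n}]$, and this variable tends to $\xi$ in $L^1$. ∎

*Proof of Theorem 3.2.* Fix $v\in V$, viewed as a constant control.

*Step 1. $K$ is concave in $p$.*

At time $T$, we have $K(T,z,p)=\min_i(\ell_i(z)-p_i)$, which is concave. Let $t<T$, let $J(t,z,\mathfrak u_k)\ge p^k$ for $k=1,2$, and let $\bar p=\lambda_1p^1+\lambda_2p^2$ be a convex combination. By Lemma 2.3, it suffices to show that $K(t,z,\bar p)\ge0$.

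Fix $s>t$ and set $S^k:=S^{\mathfrak u_k,v}_{t,z}(s)$. Step 1 of Section 2.3 gives $\mathbb E[S^k|\mathcal F_t]\ge p^k$. With the partitions of Lemma 3.3, define
$$
\mathfrak u^n:=\sum_{k=1}^21_{A_k^n}\big(\mathfrak u_1\oplus_s\mathfrak u_k[v\oplus_s\cdot]\big).
$$
On $A^n_k$, the pairs $(\mathfrak u^n[\nu],\nu)$ and $(\mathfrak u_k[v\oplus_s\nu],v\oplus_s\nu)$ agree after $s$. By (3.4) and (3.5),
$$
J(t,z,\mathfrak u^n)\ge\sum_k\mathbb E[S^k1_{A_k^n}|\mathcal F_t]-2\varpi(s-t).
$$
Letting $n\to\infty$ gives $K(t,z,\bar p)\ge-2\varpi(s-t)$. Now let $s\downarrow t$.

*Step 2. $K$ is continuous.*

Let $t<s$. If $J(s,z,\mathfrak u)\ge p$, then (3.4) and (3.5) give $J(t,z,\mathfrak u)\ge p-\varpi(s-t)$.

Conversely, let $J(t,z,\mathfrak u)\ge p$ and $S:=S^{\mathfrak u,v}_{t,z}(s)$. Steps 1 and 2 of Section 2.3 give $\mathbb ES\ge p$ and $K(s,Z^{\mathfrak u,v}_{t,z}(s),S)\ge0$. By monotonicity, Jensen's inequality, (3.6) and (3.5),
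$$
K(s,z,p)\ge K(s,z,\mathbb ES)\ge\mathbb E[K(s,z,S)]\ge-\varpi(s-t).
$$
By Lemma 2.3, these two implications yield $|K(t,z,p)-K(s,z,p)|\le\varpi(s-t)$ for all $p$. Together with (3.6) and Lemma 2.3(1), this proves continuity. The descriptions of $\mathring\Lambda$ and $\bar\Lambda$ then follow from Lemma 2.3.

*Step 3. Identity (3.7) holds.*

If $c<K(t,z,p)$, then $(z,p+c)\in\Lambda(t)$. Apply (GDP1) and subtract $c$ from the martingales. Brownian martingales are continuous, so we obtain $\mathfrak u$ and $M\in\mathfrak M_{t,p}$ with $K(\cdot,Z^{\mathfrak u,\nu}_{t,z},M^\nu)\ge c$ on $[t,T]$ for all $\nu$.

Conversely, suppose that the right-hand side of (3.7) exceeds $c$. Then some pair $(\mathfrak u,M+c)$ satisfies the hypothesis of (GDP2) at the level $p+c$. Hence $K(t,z,p)\ge c$. ∎

**Example 3.4.** Let $T=2$, $U=V=[-1,1]$ and $\ell=(x,-x)$, where
$$dX=\big((1-s)^+\,\mathfrak u[\nu]_s+(s-1)^+\,\nu_s\big)\,ds,\qquad X(0)=0.$$
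Time is included as a second state variable. For any $\lambda\in\mathbb R^2_+$, the constant strategy $\operatorname{sign}(\lambda_1-\lambda_2)$ guarantees $\lambda\cdot\ell\ge0$. So every scalarization of the constraint $p=(0,0)$ can be met.

However, the controls $\pm1_{(1,2]}$ lead to the same $X(1)$ and to $X(2)=X(1)\pm\frac12$. Hence $J_1+J_2\le-1$ for every strategy, and $K(0,0,0)\le-\frac12$.

### 3.3. PDE for the reachability set

By Lemma 2.3(1), $K$ is determined by its values for $p$ in
$$\mathbb H:=\Big\{p\in\mathbb R^m:\sum_ip_i=0\Big\}.$$
We identify $\mathbb H$ isometrically with $\mathbb R^{m-1}$, write $x=(z,p)\in\mathbb R^d\times\mathbb H$, and take derivatives in $p$ along $\mathbb H$. For $a\in\mathbb R^{(m-1)\times d}$, $\xi\in\mathbb R^d$ and a symmetric matrix $X$ of size $d+m-1$, set
$$
\Sigma(z,u,a,v):=\begin{pmatrix}\sigma(z,u,v)\\a\end{pmatrix},\qquad F^{u,a,v}(z,\xi,X):=\mu(z,u,v)^\top\xi+\tfrac12\operatorname{Tr}[\Sigma\Sigma^\top X],
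$$
$$
H:=\inf_{v\in V}\ \sup_{u\in U,\,a}F^{u,a,v},\qquad\mathcal L^{u,a,v}\varphi:=\partial_t\varphi+F^{u,a,v}(z,D_z\varphi,D_x^2\varphi).
$$

Since $V$ is compact, $H$ is lower semicontinuous and the infimum is attained. If the block $X_{pp}$ has a positive eigenvalue, then $H=+\infty$. On the open set where $X_{pp}$ is negative definite, $a$ can locally be restricted to a compact set. There, $\sup_{u,a}F^{u,a,v}$ and $H$ are finite and continuous.

The equation is
$$
-\partial_tK-H(z,D_zK,D^2_xK)=0\quad\text{on }(0,T)\times\mathbb R^d\times\mathbb H. \tag{3.8}
$$
We use the usual definition of viscosity solutions through the semicontinuous envelopes of $H$, which here reads as follows.

- A lower semicontinuous function is a *supersolution* if $\partial_t\varphi+H\le0$ wherever a $C^2$ function $\varphi$ touches it from below.
- An upper semicontinuous function is a *subsolution* if $\partial_t\varphi+H\ge0$ wherever a $C^2$ function $\varphi$ touches it from above with $D^2_{pp}\varphi<0$.

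The condition $D^2_{pp}\varphi<0$ is void when $m=1$. Let $\mathcal G$ be the class of functions $w$ such that, for some $C$ and $r\ge1$,
$$|w(t,z,p)+\max_ip_i|\le C(1+|z|^r).$$

**Theorem 3.5.** *In the setup of Section 3.1, $K$ is the unique continuous function in $\mathcal G$ on $[0,T]\times\mathbb R^d\times\mathbb H$ that is a viscosity solution of (3.8) and satisfies $K(T,z,p)=\min_i(\ell_i(z)-p_i)$.*

For $m=1$, equation (3.8) is the classical lower Isaacs equation of [10, 15]. It differs from the equation for the indicator function in [5, Theorem 3.4], which involves two different Hamiltonians and for which we make no uniqueness claim.

*Proof.* Continuity, growth and the terminal condition are already known. In Steps 1 and 2, $\varphi$ touches $K$ at $(t_o,x_o)=(t_o,z_o,p_o)$, and we may assume that the contact is strict. We write $O=[t_o,t_o+\rho)\times B_\rho(x_o)$ for a small cylinder, and $\partial O=\bar O\setminus O$.

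*Step 1. $K$ is a subsolution.*

Let $\varphi$ touch $K$ from above, and suppose that $D^2_{pp}\varphi<0$ and $\partial_t\varphi+H<0$ at $(t_o,x_o)$. By the continuity noted above, there are $v\in V$, $O$ and $\zeta>0$ such that
$$\mathcal L^{u,a,v}\varphi\le0\ \text{ on }\bar O\text{ for all }(u,a),\qquad\varphi\ge K+\zeta\ \text{ on }\partial O.$$

Apply (GDP1) at the level $p_o+K(t_o,x_o)-\zeta/2$, against the constant control $v$. Decompose the resulting martingale as $M=P+Y$, where $P$ is $\mathbb H$-valued and starts at $p_o$, and $Y$ is real and starts at $K(t_o,x_o)-\zeta/2$. Then $K(\cdot,Z,P)\ge Y$.

By martingale representation, $P=p_o+\int\alpha\,dW$. Let $\tau$ be the exit time of $(\cdot,Z,P)$ from $O$. Itô's formula shows that $\varphi(\cdot,Z,P)$, stopped at $\tau$, is a bounded supermartingale. Therefore
$$
K(t_o,x_o)\ge\mathbb E[\varphi(\tau,Z(\tau),P(\tau))]\ge\mathbb E[Y(\tau)]+\zeta=K(t_o,x_o)+\zeta/2,
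$$
a contradiction.

*Step 2. $K$ is a supersolution.*

Let $\varphi$ touch $K$ from below, and suppose that $\partial_t\varphi+H>0$ at $(t_o,x_o)$. For each $v$, some $(u,a)$ makes $\mathcal L^{u,a,v}\varphi(t_o,x_o)$ positive, and this persists near $(t_o,x_o,v)$. By compactness of $V$, there are Borel maps $\hat u,\hat a$ on $V$ with finitely many values, a cylinder $O$ and $\zeta>0$ such that
$$\mathcal L^{\hat u(v),\hat a(v),v}\varphi\ge0\ \text{ on }\bar O\text{ for all }v,\qquad K\ge\varphi+\zeta\ \text{ on }\partial O.$$

Set $\mathfrak u[\nu]:=\hat u(\nu)$, $Z^\nu:=Z^{\mathfrak u,\nu}_{t_o,z_o}$ and $P^\nu:=p_o+\int_{t_o}^\cdot\hat a(\nu)\,dW$. Let $\tau^\nu$ be the exit time of $(\cdot,Z^\nu,P^\nu)$ from $O$, and define
$$
Y^\nu:=K(t_o,x_o)+\zeta+\int_{t_o}^{\cdot\wedge\tau^\nu}D_x\varphi(s,Z^\nu,P^\nu)^\top\Sigma(Z^\nu,\hat u(\nu),\hat a(\nu),\nu)\,dW_s.
$$
All these families are nonanticipating, and $P^\nu$ and $Y^\nu$ are martingales. Itô's formula gives $K(\cdot,Z^\nu,P^\nu)\ge Y^\nu$ at $\tau^\nu$. Equivalently, $K(\cdot,Z^\nu,P^\nu+Y^\nu)\ge0$ at $\tau^\nu$. By (3.7),
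$$
0\le K\big(t_o,z_o,p_o+K(t_o,x_o)+\zeta\big)=-\zeta,
$$
a contradiction.

Uniqueness follows from the next proposition, with continuity covering $t=0$. ∎

**Proposition 3.6.** *Let $w_1,w_2\in\mathcal G$ be a subsolution and a supersolution of (3.8), upper and lower semicontinuous respectively up to time $T$. If $w_1\le w_2$ at time $T$, then $w_1\le w_2$ on $(0,T]\times\mathbb R^d\times\mathbb H$.*

*Proof.* We use the classical strict-supersolution method; compare [9]. A convex penalty in $p$ is unavailable because $a$ is unbounded. Instead, we mix $w_2$ with a concave function that decays more slowly in $p$.

*Step 1. A strict supersolution.*

Choose $c_0>0$ with $\max_ip_i\ge c_0|p|$ on $\mathbb H$. Let $r$ be a common growth exponent for $w_1$ and $w_2$, and set $\phi(z):=(1+|z|^2)^r$. By linear growth of the coefficients, there is $\gamma\ge0$ with
$$\mu^\top D\phi+\tfrac12\operatorname{Tr}[\sigma\sigma^\top D^2\phi]\le\gamma\phi.$$
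Define
$$
\psi(t,z,p):=Be^{(\gamma+1)(T-t)}\phi(z)+\frac1t-\frac{c_0}2\sqrt{1+|p|^2}.
$$
For $B\ge1$ large enough,
$$
D^2_{pp}\psi<0,\qquad\mathcal L^{u,a,v}\psi\le-1\ \text{ for all }(u,a,v),\qquad\psi-w_2\ge\phi+\frac1t+\frac{c_0}2|p|. \tag{3.9}
$$

Fix $\delta\in(0,1)$ and set $w^\delta:=(1-\delta)w_2+\delta\psi$. If $\varphi$ touches $w^\delta$ from below, then $\tilde\varphi:=(\varphi-\delta\psi)/(1-\delta)$ touches $w_2$ from below. So at the contact point, some $v$ satisfies $\mathcal L^{u,a,v}\tilde\varphi\le0$ for all $(u,a)$. This forces $D^2_{pp}\tilde\varphi\le0$. Hence
$$
\partial_t\varphi+H(z,D_z\varphi,D^2_x\varphi)\le-\delta,\qquad D^2_{pp}\varphi\le\delta D^2_{pp}\psi<0. \tag{3.10}
$$
Both inequalities pass to limiting subjets, because $H$ is lower semicontinuous and $D^2\psi$ is continuous.

*Step 2. $w_1\le w^\delta$.*

By (3.9), $w_1-w^\delta$ is negative at time $T$, and also outside a compact subset of $(0,T]\times\mathbb R^d\times\mathbb H$. Suppose that its supremum is positive. Its maximizers then form a nonempty compact set, which has a compact neighborhood $Q\subset(0,T)\times\mathbb R^d\times\mathbb H$.

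Let $(t_n,x_n,t'_n,x'_n)$ maximize
$$
w_1(t,x)-w^\delta(t',x')-\tfrac n2\big(|t-t'|^2+|x-x'|^2\big)
$$
over $Q\times Q$. By [12, Lemma 3.1], $n|x_n-x_n'|^2\to0$ and the maximizers are interior for large $n$.

We apply the theorem on sums [12, Theorem 3.2] in the variables $(t,x)$. It gives a limiting superjet of $w_1$ at $(t_n,x_n)$ and a limiting subjet of $w^\delta$ at $(t'_n,x'_n)$. These jets have the same time derivative $b_n$ and the same $z$-gradient $\xi_n=n(z_n-z_n')$. The $x$-blocks $X,X'$ of their matrices satisfy
$$
\langle X\eta,\eta\rangle-\langle X'\eta',\eta'\rangle\le3n|\eta-\eta'|^2\quad\text{for all }\eta,\eta'. \tag{3.11}
$$
In particular, $X_{pp}\le X'_{pp}<0$ by (3.10). Since $H$ is continuous near such matrices, the subsolution inequality holds for this limiting jet.

Now apply (3.11) to the columns of $\Sigma(z_n,u,a,v)$ and $\Sigma(z_n',u,a,v)$. The entries $a$ cancel in the difference, so
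$$F^{u,a,v}(z_n,\xi_n,X)-F^{u,a,v}(z'_n,\xi_n,X')\le Cn|z_n-z_n'|^2$$
with $C$ independent of $(u,a,v)$. It follows that
$$
0\le b_n+H(z_n,\xi_n,X)\le b_n+H(z'_n,\xi_n,X')+o(1)\le-\delta+o(1),
$$
which is impossible for large $n$. Thus $w_1\le w^\delta$, and we let $\delta\to0$. ∎

## 4. Application to targets on the terminal law

We keep the SDE of Section 3.1. Let $\mathcal P_1$ be the space of laws on $\mathbb R^d$ with a finite first moment, equipped with the $1$-Wasserstein distance $\mathcal W$. For $G\subset\mathcal P_1$, let $G^\varepsilon:=\{\pi:\mathcal W(\pi,G)\le\varepsilon\}$.

Denote by $\Pi^{\mathfrak u,\nu}_{t,z}$ the conditional law of $Z^{\mathfrak u,\nu}_{t,z}(T)$ given $\mathcal F_t$. By (3.2), it lies in the compact convex set
$$\mathcal K_z:=\{\pi:\pi(|\cdot|^2)\le C(1+|z|^2)\}.$$
We call $G$ *approachable from $(t,z)$* if, for each $\varepsilon>0$, there is $\mathfrak u\in\mathfrak U$ such that $\Pi^{\mathfrak u,\nu}_{t,z}\in G^\varepsilon$ a.s. for all $\nu\in\mathcal V$.

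Let $\mathrm{Lip}$ be the set of $1$-Lipschitz functions on $\mathbb R^d$ that vanish at $0$. It is compact for locally uniform convergence, and $(\pi,f)\mapsto\pi(f)$ is continuous on $\mathcal P_1\times\mathrm{Lip}$. Fix a dense sequence $(f_i)$ in $\mathrm{Lip}$. For $p\in\mathbb R^{\mathbb N}$, set
$$
\Gamma(p):=\{\pi\in\mathcal P_1:\pi(f_i)\ge p_i\text{ for all }i\}.
$$
We now let $\mathfrak M_{t,p}$ denote the nonanticipating families of $\mathbb R^{\mathbb N}$-valued processes that start at $p$ and whose coordinates are continuous martingales.

**Theorem 4.1.** *For the SDE of Section 3.1, any set $G\subset\mathcal P_1$ and any $(t,z)$, the following are equivalent.*

- **(a)** *$G$ is approachable from $(t,z)$.*
- **(b)** *The closure of $G$ contains a compact convex set that is approachable from $(t,z)$.*
- **(c)** *For each $\varepsilon>0$, there are $p\in\mathbb R^{\mathbb N}$ with $\Gamma(p)\subset G^\varepsilon$, a strategy $\mathfrak u$ and $M\in\mathfrak M_{t,p}$ with the following property. For each $\nu$, almost surely, $\Gamma(M^\nu(s))$ is approachable from $(s,Z^{\mathfrak u,\nu}_{t,z}(s))$ for all $s\in[t,T]$.*
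- **(d)** *Statement (c) holds with the last property required only at $s=\tau^\nu$, for some $\{\tau^\nu\}\in\mathfrak T_t$ that may depend on $\varepsilon$.*

As an illustration, consider the expected shortfall of a hedging error $g(Z(T))$, with $g$ Lipschitz. For $\alpha\in(0,1)$, let $g_b:=b+(g-b)^+/\alpha$ and $\mathrm{ES}(\pi):=\min_{b\in\mathbb R}\pi(g_b)$, as in [17]. The target $\{\mathrm{ES}\le c\}$ is closed but in general not convex.

**Corollary 4.2.** *The set $\{\mathrm{ES}\le c\}$ is approachable from $(t,z)$ if and only if there is $b\in\mathbb R$ such that $K(t,z,-c)\ge0$ for the scalar loss $\ell=-g_b$.*

### 4.1. Proofs of Theorem 4.1 and Corollary 4.2

Let $K_m$ be the function $K$ for the loss $(f_1,\dots,f_m)$, evaluated at the first $m$ coordinates of $p$. Write $J_i(t,z,\mathfrak u):=\operatorname*{ess\,inf}_\nu\Pi^{\mathfrak u,\nu}_{t,z}(f_i)$.

**Lemma 4.3.**

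1. *Let $D\subset\mathcal P_1$ be nonempty, compact and convex, and let $p_i=\min_{\pi\in D}\pi(f_i)$. Then $\Gamma(p-\varepsilon)=D^\varepsilon$ for all $\varepsilon\ge0$.*
2. *For $p\in\mathbb R^{\mathbb N}$, the set $\Gamma(p)$ is approachable from $(t,z)$ if and only if $K_m(t,z,p)\ge0$ for all $m$.*

*Proof.* (1) By Kantorovich–Rubinstein duality and the minimax theorem [18],
$$
\mathcal W(\pi,D)=\min_{\pi'\in D}\max_{f\in\mathrm{Lip}}\big(\pi'(f)-\pi(f)\big)=\max_{f\in\mathrm{Lip}}\min_{\pi'\in D}\big(\pi'(f)-\pi(f)\big)=\sup_i\big(p_i-\pi(f_i)\big).
$$

(2) Necessity holds because each $f_i$ is $1$-Lipschitz. For sufficiency, note first that $p_i\le\max_{\pi\in\mathcal K_z}\pi(|\cdot|)$ for all $i$.

Fix $\eta>0$. By compactness, we can split $\mathbb N$ into finitely many classes such that $|\pi(f_i)-\pi(f_j)|\le\eta$ on $\mathcal K_z$ whenever $i$ and $j$ lie in the same class. In each class, choose $j$ with $p_j$ within $\eta$ of the supremum of the $p_i$ over that class. Lemma 2.3 gives one strategy with $J_j\ge p_j-\eta$ for all the chosen indices. For this strategy,
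$$\Pi^{\mathfrak u,\nu}_{t,z}\in\mathcal K_z\cap\Gamma(p-3\eta)\quad\text{for all }\nu.$$
These nonempty compact sets decrease to $\mathcal K_z\cap\Gamma(p)$ as $\eta\downarrow0$. Given $\varepsilon>0$, they therefore lie in $\Gamma(p)^\varepsilon$ for small $\eta$. ∎

*Proof that (a) implies (b).* If $t=T$, take the set $\{\delta_z\}$. Let $t<T$ and $\varepsilon>0$, and choose $\mathfrak u$ with $\Pi^\nu:=\Pi^{\mathfrak u,\nu}_{t,z}\in G^\varepsilon$ for all $\nu$.

Fix $v\in V$ and $s>t$, and put $\mathfrak u':=\mathfrak u[v\oplus_s\cdot]$. By (3.2) and (3.3), we can take $s$ so close to $t$ that, for all $\nu$,
$$
\mathbb E\big[|Z^{\mathfrak u',\nu}_{t,z}(T)-Z^{\mathfrak u,v\oplus_s\nu}_{t,z}(T)|\,\big|\,\mathcal F_t\big]\le\varepsilon. \tag{4.1}
$$
Choose countably many controls $\nu_k$, each equal to $v$ on $[0,s]$, such that
$$
R_i:=\inf_k\Pi^{\nu_k}(f_i)=\operatorname*{ess\,inf}_{\nu\in\mathcal V}\Pi^{v\oplus_s\nu}(f_i)\quad\text{for all }i.
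$$
Let $D(\omega)\subset\mathcal K_z$ be the closed convex hull of the laws $\Pi^{\nu_k}(\omega)$.

*Step 1. $D(\omega)\subset G^\varepsilon$ for almost every $\omega$.*

Given a rational probability vector $(\lambda_k)_{k\le N}$, take the partitions of Lemma 3.3 and set $\nu^n:=v\oplus_s\sum_k\nu_k1_{A_k^n}$. By (Z2) and that lemma, for every $i$,
$$
\Pi^{\nu^n}(f_i)=\sum_k\mathbb E\big[1_{A_k^n}f_i(Z^{\mathfrak u,\nu_k}_{t,z}(T))\big|\mathcal F_t\big]\longrightarrow\sum_k\lambda_k\Pi^{\nu_k}(f_i)\quad\text{in }L^1.
$$
Along a subsequence, the convergence is almost sure for all $i$. Since $\mathcal K_z$ is compact and the $f_i$ separate its points, $\Pi^{\nu^n}\to\sum_k\lambda_k\Pi^{\nu_k}$ in $\mathcal W$. The set $G^\varepsilon$ is closed, so it contains the limit. There are countably many such convex combinations, and they are dense in $D(\omega)$.

*Step 2. $D(\omega)^\varepsilon$ is approachable from $(t,z)$ for almost every $\omega$.*

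By (4.1), $J_i(t,z,\mathfrak u')\ge R_i-\varepsilon$ for all $i$. Lemma 2.3(2) shows that $K_m(t,z,R(\omega)-\varepsilon)\ge0$ for all $m$ and almost every $\omega$. By Lemma 4.3, the set $\Gamma(R(\omega)-\varepsilon)=D(\omega)^\varepsilon$ is approachable.

*Step 3. Passage to the limit.*

Fixing one such $\omega$ for each $\varepsilon$, we obtain compact convex sets $D_\varepsilon\subset\mathcal K_z\cap G^\varepsilon$ such that $(D_\varepsilon)^\varepsilon$ is approachable. Since $\mathcal K_z$ is compact, they converge in the Hausdorff distance along some sequence $\varepsilon\to0$. The limit is compact, convex, approachable and contained in the closure of $G$. ∎

*Proof of the remaining implications.* Assume (b), with compact convex set $D$, and put $p_i:=\min_{\pi\in D}\pi(f_i)-\varepsilon$. Then $\Gamma(p)=D^\varepsilon\subset G^\varepsilon$. Since $D$ is approachable, some strategy satisfies $J_i\ge p_i$ for all $i$.

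By (GDP1) and Remark 2.4, there is a single family $M\in\mathfrak M_{t,p}$ such that, for each $\nu$, almost surely,
$$K_m(s,Z^{\mathfrak u,\nu}_{t,z}(s),M^\nu(s))\ge0\quad\text{for all }s\text{ and }m.$$
Lemma 4.3(2) now gives (c), and (c) clearly implies (d).

Assume (d). Lemma 4.3(2) and (3.7) yield $K_m(t,z,p)\ge0$ for every $m$. So the subset $\Gamma(p)$ of $G^\varepsilon$ is approachable. As $\varepsilon$ is arbitrary, (a) follows. ∎

*Proof of Corollary 4.2.* Suppose that $\{\mathrm{ES}\le c\}$ is approachable, and let $D$ be an approachable compact convex subset. The function $\pi(g_b)$ is continuous, affine in $\pi$, and convex and coercive in $b$. By the minimax theorem, some $b$ satisfies $\max_{\pi\in D}\pi(g_b)\le c$. Since $g_b$ is Lipschitz, $K(t,z,-c)\ge0$ for $\ell=-g_b$.

Conversely, if $K(t,z,-c)\ge0$, then for each $\eta>0$ some strategy keeps all the laws $\Pi^{\mathfrak u,\nu}_{t,z}$ in $\mathcal K_z\cap\{\pi:\pi(g_b)\le c+\eta\}$. As $\eta\downarrow0$, these nonempty compact sets decrease to a subset of $\{\mathrm{ES}\le c\}$, which is therefore approachable. ∎

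## References

1. E. Bayraktar and J. Li (2016). Stochastic Perron for stochastic target games. *Ann. Appl. Probab.* 26, 1082–1110.
2. D. Blackwell (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1–8.
3. B. Bouchard, B. Djehiche and I. Kharroubi (2020). Quenched mass transport of particles toward a target. *J. Optim. Theory Appl.* 186.
4. B. Bouchard, R. Elie and N. Touzi (2009). Stochastic target problems with controlled loss. *SIAM J. Control Optim.* 48, 3123–3150.
5. B. Bouchard, L. Moreau and M. Nutz (2014). Stochastic target games with controlled loss. *Ann. Appl. Probab.* 24, 899–934.
6. B. Bouchard and M. Nutz (2012). Weak dynamic programming for generalized state constraints. *SIAM J. Control Optim.* 50, 3344–3373.
7. B. Bouchard and M. Nutz (2016). Stochastic target games and dynamic programming via regularized viscosity solutions. *Math. Oper. Res.* 41, 109–124.
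8. B. Bouchard and T. N. Vu (2012). A stochastic target approach for P&L matching problems. *Math. Oper. Res.* 37, 526–558.
9. G. Bouveret and A. Picarelli. A level-set approach for stochastic optimal control problems under controlled-loss constraints. arXiv:1810.04267.
10. R. Buckdahn and J. Li (2008). Stochastic differential games and viscosity solutions of Hamilton–Jacobi–Bellman–Isaacs equations. *SIAM J. Control Optim.* 47, 444–475.
11. P. Cardaliaguet and C. Rainer (2009). Stochastic differential games with asymmetric information. *Appl. Math. Optim.* 59, 1–36.
12. M. G. Crandall, H. Ishii and P.-L. Lions (1992). User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* 27, 1–67.
13. C. Dellacherie and P.-A. Meyer (1982). *Probabilities and Potential B.* North-Holland.
14. B. De Meyer (1996). Repeated games, duality and the central limit theorem. *Math. Oper. Res.* 21, 237–251.
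15. W. H. Fleming and P. E. Souganidis (1989). On the existence of value functions of two-player, zero-sum stochastic differential games. *Indiana Univ. Math. J.* 38, 293–314.
16. Y. Jiao, O. Klopfenstein and P. Tankov. Hedging under multiple risk constraints. arXiv:1309.5094.
17. R. T. Rockafellar and S. Uryasev (2000). Optimization of conditional value-at-risk. *J. Risk* 2, 21–41.
18. M. Sion (1958). On general minimax theorems. *Pacific J. Math.* 8, 171–176.
19. H. M. Soner and N. Touzi (2002). Dynamic programming for stochastic target problems and geometric flows. *J. Eur. Math. Soc.* 4, 201–236.
20. N. Vieille (1992). Weak approachability. *Math. Oper. Res.* 17, 781–791.
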